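\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\T}{\mathbb{T}}

\title{A Radius of Analyticity as Minimal Control Time for Grushin-Like Heat Equations on 2D-Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the heat equation on a compact almost-Riemannian surface whose metric is generated by $\partial_x$ and $q(x)\partial_y$, with $q'(0)>0$, in a tube around a single singular circle. We add a potential, or equivalently change the smooth measure. The potential is analytic in $y$ with a radius $\rho$ smaller than the Agmon width of the tube. We assume that its Fourier coefficients have size $k^{-p}e^{-\rho k}$ and are decorrelated, as they are for almost every choice of signs. We prove that the minimal time of null-controllability is then exactly $\rho/q'(0)$ for every open control zone that lies beyond Agmon distance $\rho$ from the circle and meets each component of that region. It depends neither on the size nor on the position of the zone. In particular, there is a real-analytic almost-Riemannian torus that is null-controllable in finite time from arbitrarily small discs away from the singularity, although most normal geodesics never meet them. We also show that the Agmon distance formula for the complement of a collar holds up to width $\rho$ and, for these potentials, no further.
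\end{abstract}

\section{Introduction}

On an almost-Riemannian surface, the heat equation may need a positive time to be null-controllable. A central goal of the subject is to read this time from the geometry. Vanlaere \cite{V1} bounded it from below by an Agmon distance, when the operator separates variables near the singular set. He asked what happens without separation, and expected null-controllability to fail in every time as soon as one geodesic normal to the singularity avoids the control zone. Boulard, Hayat and Tr\'elat \cite{BHT} then computed the minimal time for analytic non-separated structures, when the control surrounds a sufficiently thin collar of the singularity. Their formula involves only the metric and the control zone.

This paper concerns control zones that are small, or far from the singularity. We exhibit a large class of analytic non-separated operators for which the minimal time from such zones is finite and can be computed exactly. It equals, up to normalization, the radius of analyticity of a lower order coefficient.

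\subsection{The sub-Riemannian setting}

Let $\T=\mathbb{R}/2\pi\mathbb{Z}$, with $dy$ normalized to have mass one.

\begin{enumerate}[label=\textbf{H0}]
\item $\M$ is a smooth compact connected almost-Riemannian surface, with or without boundary, whose singular set is a circle $\mathcal{Z}$. In a neighborhood $\U\simeq(-L,L)\times\T$ of $\mathcal{Z}=\{x=0\}$, with $\overline{\U}\cap\partial\M=\emptyset$, an orthonormal frame is $\partial_x$, $q(x)\partial_y$. The function $q\in C^\infty([-L,L])$ vanishes only at $0$, and $\kappa:=q'(0)>0$.
\end{enumerate}

The geometry outside $\U$ is arbitrary. We fix a smooth positive measure $\mu$ equal to $dx\,dy$ on $\U$, and a real potential $V\in C^\infty(\M)$. Let $\Delta$ be the sub-Laplacian of $\mu$, and let
\[
A=-\Delta+V
\]
be the self-adjoint operator on $L^2(\M,\mu)$, with Dirichlet conditions if $\partial\M\neq\emptyset$. The sub-Laplacian of any other smooth measure $h^2\mu$, $h>0$, is conjugate to $-A$, with $V=\Delta h/h$.

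We denote the Agmon distance, the Agmon width of $\U$ and the Agmon collars by
\[
d(x)=\Big|\int_0^x|q(s)|\,ds\Big|,\qquad R=\min\{d(-L),d(L)\},\qquad \C_r=\{(x,y)\in\U,\ d(x)\le r\}\quad(r<R).
\]
Functions on $\U$ are expanded as $v=\sum_n v_n(x)e^{iny}$. We fix $\rho\in(0,R)$ and consider two assumptions on $V$.

\begin{enumerate}[label=\textbf{H\arabic*}]
\item $\sum_{k\in\mathbb{Z}} e^{\rho|k|}\sup_x|V_k(x)|<\infty$.
\item For some $p>1$ we have, uniformly in $x\in(-L,L)$,
\[
V_k(x)=k^{-p}e^{-\rho k}\big(a_k+O(1/k)\big),\qquad k\ge1,
\]
where the complex numbers $a_k$ all have the same nonzero modulus. Moreover, there are $\delta\in(0,1)$ and $C>0$ such that, for all integers $K\ge 1$ and $4K\le n<n'\le K^5$,
\begin{equation}\label{decor}
\Big|\sum_{K<m\le2K}a_{n-m}\,\overline{a_{n'-m}}\Big|\le CK^{1-\delta}.
\end{equation}
\end{enumerate}

Assumption H2 implies H1, and makes $\{|\operatorname{Im}y|<\rho\}$ the widest strip to which $V(x,\cdot)$ extends holomorphically. The basic examples are
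\begin{equation}\label{W}
W(y)=\eta\sum_{k\ge1}k^{-p}e^{-\rho k}\cos(ky+\alpha_k),\qquad \eta\neq0,\quad p>1.
\end{equation}
By Lemma \ref{examples}, they satisfy H2 for almost every choice of signs ($\alpha_k\in\{0,\pi\}$), for almost every choice of phases ($\alpha_k\in\T$), and for the explicit choice $\alpha_k=k^{21/2}$. One may add to $W$ any smooth real function of $(x,y)$ that is bounded and holomorphic in $y$ on a wider strip.

\subsection{The control problem and main result}

Given a nonempty open set $\omega\subset\M$, we consider
\begin{equation}\label{system}
\partial_tf+Af=\mathbf{1}_\omega g\quad\text{in }(0,T)\times\M,\qquad f(0)=f_0\in L^2(\M).
\end{equation}

\begin{definition}
System \eqref{system} is null-controllable in time $T$ if each $f_0$ admits a control $g\in L^2((0,T)\times\omega)$ for which $f(T)=0$. The infimum of such times is denoted by $T(\omega)\in[0,\infty]$.
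\end{definition}

\begin{theorem}\label{main}
Assume H0, and let $0<\rho<R$.
\begin{enumerate}[label=(\roman*)]
\item Assume H1. If $0<r\le\rho$ and $\omega\cap\C_r=\emptyset$, then $T(\omega)\ge r/\kappa$. If $r<\rho$, equality holds for $\omega=\M\setminus\C_r$.
\item Assume H2. If $\omega$ meets every connected component of $\M\setminus\C_\rho$, then $T(\omega)\le\rho/\kappa$. If in addition $\omega\cap\C_\rho=\emptyset$, then
\[
T(\omega)=\frac{\rho}{q'(0)}.
\]
\end{enumerate}
In particular, under H2, $T(\M\setminus\C_r)=\min(r,\rho)/q'(0)$ for every $r\in(0,R)$.
\end{theorem}

The set $\M\setminus\C_\rho$ has two components if $\mathcal{Z}$ separates $\M$, and one otherwise. One or two arbitrarily small discs therefore control as fast as the whole of $\M\setminus\C_\rho$.

\begin{corollary}\label{cor}
\begin{enumerate}[label=(\roman*)]
\item Let $0<\rho<1/2$, let $W$ in \eqref{W} satisfy H2, and let $A=-\partial_x^2-x^2\partial_y^2+W(y)$ on $(-1,1)\times\T$, with Dirichlet conditions. Then $T(\omega)=\rho$ for every open set $\omega\subset\{x^2/2>\rho\}$ that meets both sides of $\{x=0\}$.
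\item Endow $\T^2$ with the real-analytic almost-Riemannian structure with local frames $\partial_x$, $2\sin(x/2)\partial_y$, for which $d(x)=4-4\cos(x/2)$, $|x|\le\pi$. For every $\rho\in(0,4)$, there is a positive real-analytic measure, as close as we wish to $dx\,dy$ in $C^\infty$, whose heat equation (without potential) satisfies $T(\omega)=\rho$ for every nonempty open set $\omega\subset\{d>\rho\}$.
\end{enumerate}
\end{corollary}

\subsection{State of the art}

For $-\partial_x^2-x^2\partial_y^2$ controlled from vertical strips at distance $a$ from the singularity, a positive minimal time was discovered in \cite{BCG}. Its value $a^2/2$ was found in \cite{BMM}, and expressed as an Agmon distance for general $q$ in \cite{BDE}. Koenig \cite{K} proved that the equation is never null-controllable if $\omega$ avoids a horizontal strip. Corollary \ref{cor}(i) shows that an arbitrarily small analytic potential can remove this obstruction. Non-rectangular zones are studied in \cite{DK,DKR}, the Grushin sphere in \cite{T}, and surfaces in \cite{V1}. All these works separate variables near the singularity.

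For general analytic structures of step two, Laurent and L\'eautaud \cite{LL} obtained approximate controllability to trajectories from any open set, in large time and at polynomial cost. This does not give null-controllability, as \cite{K} shows.

The closest work is \cite{BHT}. Its Theorem A gives the minimal time on closed surfaces, for structures and measures that are analytic near the singular circles, when $\omega$ contains both exterior sides of a collar thinner than some threshold. In our setting, the value for $\M\setminus\C_r$ is $r/\kappa$. The metrics of \cite{BHT} are more general than ours. For warped metrics, Theorem \ref{main}(i) makes the threshold explicit, and Theorem \ref{main}(ii) shows that it is sharp and gives the answer beyond it. To our knowledge, null-controllability from small discs was not previously known for any analytic structure with an unobserved Grushin circle.

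Several of our tools are borrowed. Weighted energy estimates give obstructions in \cite[Theorem B]{BHT}. The upper bound in Theorem \ref{main}(i) adapts the transmutation and lateral energy method of \cite{BMM}. The passage from resolvent estimates to Schr\"odinger and heat observability follows \cite{BZ,DM} in spirit, and the final iteration is that of \cite{LR,Mi}. Inverting Toeplitz submatrices through their correlations is classical in compressed sensing \cite{HBRN}. The new ingredient is a resolvent estimate in a space of analytic functionals, Proposition \ref{resolvent}, which holds because of the potential and fails for $V=0$.

\subsection{Structure of the paper}

Section \ref{sketch} states the intermediate results. Section \ref{spectral} proves the resolvent estimate, and Section \ref{tube} applies it to the heat equation in $\U$. Theorem \ref{main} is proved in Section \ref{reduction}. Section \ref{comments} contains the examples, the proof of Corollary \ref{cor} and some open problems.

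\section{Sketch of proofs}\label{sketch}

By duality \cite[Theorem 2.44]{Co}, null-controllability in time $T$ is equivalent to
\begin{equation}\label{obs}
\|u(T)\|\le C\|u\|_{L^2((0,T)\times\omega)}\qquad\text{for all solutions }u(t)=e^{-tA}u_0.
\end{equation}
We allow complex values. For $\operatorname{Re}t>0$, solutions are holomorphic in $t$ and smooth in space \cite{H}. We write $\|\cdot\|$ for the $L^2$-norm and $\|\cdot\|_S$ for the $L^2(S)$-norm. We also write $\langle n\rangle=1+|n|$, $|D|$ for the multiplier $|n|$, and $B(t,\tau)$ for the closed complex disc. We set
\[
G=-\partial_x^2-q^2\partial_y^2,\qquad G_n=-\partial_x^2+n^2q^2.
\]

Here is the heuristic picture. The ground state of $G_n$ sits near $\mathcal{Z}$ and is damped by $e^{-\kappa nT}$. It reaches Agmon distance $r$ by tunneling, with amplitude $e^{-nr}$. But the potential also converts it, with amplitude about $e^{-n\rho}$, into low frequencies in $y$, and these travel freely. The second route wins when $r>\rho$. The difficulty is to rule out cancellations between modes, which are responsible for the obstruction in \cite{K}.

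We call \emph{weight} a function $b=\beta\circ d$, where $\beta:[0,\infty)\to[0,\rho]$ is smooth, nonincreasing, constant near $0$, supported in $[0,R)$, and satisfies $\sup|\beta'|<1$. If $r'\le\rho$ and $r'<r<R$, there is a weight with $b(0)=r'$ and support in $\{d<r\}$. We set
\[
\|v\|_b=\|e^{-b|D|}v\|,
\]
where $e^{-b|D|}$ is the identity outside $\U$. The core of the paper is that, in this weak norm, observability holds in arbitrarily small time.

\begin{theorem}\label{weighted}
Assume H0 and H2, and let $\omega$ meet every component of $\M\setminus\C_\rho$. There is a weight $b$ with $b(0)=\rho$ such that, for every $T>0$, all solutions satisfy
\[
\|u(T)\|_b\le C_T\|u\|_{L^2((0,T)\times\omega)}.
\]
\end{theorem}

Dissipation then recovers the $L^2$-norm from $\|\cdot\|_b$ in any time larger than $\rho/\kappa$.

Throughout, $\epsilon\in(0,1/100)$ is fixed and small enough in terms of $\delta$. We use one large parameter $\Lambda$, and set
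\begin{equation}\label{param}
\tau=\Lambda^{-\epsilon},\qquad P=\Lambda^{1-\epsilon},\qquad \ell=\Lambda^{-1/2+5\epsilon},\qquad K=\lfloor\Lambda^{1/4}\rfloor,\qquad \Gamma=\Lambda^{\delta/8}.
\end{equation}
Let $\chi\in C_c^\infty((-L,L);[0,1])$ be equal to one near $0$. Let $\F\subset\M$ be a compact set whose interior contains $\operatorname{supp}\chi'\times\T$. We introduce the seminorm
\[
[v]=\|e^{-\rho|D|}\chi v\|.
\]
Theorem \ref{weighted} reduces to the following local statement.

\begin{proposition}\label{local}
Assume H0 and H2. For $\Lambda$ large enough, every solution and every $t_0>4\tau$ satisfy
\[
[u(t_0)]\le e^{P}\sup_{B(t_0,4\tau)}\|u\|_\F+e^{-P}\sup_{B(t_0,4\tau)}[u].
\]
\end{proposition}

We argue by contradiction. Along imaginary times, a counterexample solves a Schr\"odinger equation for a time $\tau$, with energy at most about $\Lambda$. A Carleman estimate confines it to $|x|\le\ell$. After localization in energy, only about $\Gamma$ modes in $y$ can be trapped there. Confinement means that these modes send nothing into the $2K$ modes $K<|m|\le2K$. Since $K$ is much larger than $\Gamma$, this is incompatible with \eqref{decor}.

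\section{Spectral analysis}\label{spectral}

In this section we assume H0 and H2, and $\Lambda$ is large. We set $I=[-3\ell,3\ell]$ and fix a real $z$ with $|z|\le\Lambda^{1+\epsilon}$. All estimates are uniform in $z$. The notation $X\lessapprox Y$ means $X\le C\Lambda^{C_0\epsilon}Y$, where $C_0$ is an absolute constant.

\subsection{Preliminaries on the harmonic oscillator}

The harmonic oscillator can be observed from one of its turning points.

\begin{lemma}\label{turning}
There is an absolute constant $C$ such that, for all $E>0$ and $F\in\mathcal{S}(\mathbb{R})$,
\[
\|F\|\le C(1+E)^C\big(|F(\sqrt E)|+\|H\|\big),\qquad H=-F''+(\xi^2-E)F.
\]
\end{lemma}

\begin{proof}
Let $\xi_0=\sqrt E$. On $J=(\xi_0,\infty)$ we have $\xi^2-E\ge(\xi-\xi_0)^2$. Integrating by parts,
\[
c\|F\|_{H^1(J)}^2\le\int_J|F'|^2+(\xi^2-E)|F|^2\le\|H\|\|F\|_J+|F(\xi_0)||F'(\xi_0)|.
\]
The equation on $(\xi_0,\xi_0+1)$ gives $|F'(\xi_0)|\le C(1+E)\|F\|_{H^1(J)}+C\|H\|$. Hence $\|F\|_{H^1(J)}$ and $|F'(\xi_0)|$ obey the claimed bound.

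On $[-\xi_0,\xi_0]$, set $Q=1+E-\xi^2\ge1$ and $Y=|F'|^2+Q|F|^2$. Since $F''+QF=F-H$,
\[
|Y'|\le\big(Q^{-1/2}+|Q'|/Q\big)Y+2|H|\,Y^{1/2}.
\]
The integral of the bracket is at most $\pi+2\log(1+E)$. Gronwall's lemma gives the claimed bound for $\sup Y^{1/2}$, and in particular for $|F(-\xi_0)|$. The first argument then applies on $(-\infty,-\xi_0)$.
\end{proof}

\subsection{The Fourier components near the singularity}

For $z>0$ and $v$ supported in $I$, we set
\[
\Phi(v)=\ell^{-1/2}\int e^{-i\sqrt z\,x}v(x)\,dx,\qquad\text{so that}\qquad|\Phi(v)|\le C\|v\|.
\]

\begin{lemma}\label{modes}
There is a set $\Res\subset\mathbb{Z}$ of resonant modes with the following properties, for all smooth $v$ supported in $I$.
\begin{enumerate}[label=(\roman*)]
\item $\#\Res\lessapprox\Gamma$, and $c\ell^{-2}\le|n|\le C\Lambda^{1+\epsilon}$ for $n\in\Res$. If $\Res\neq\emptyset$, then $z>0$.
\item If $n\notin\Res$, then $\|v\|\le\Gamma^{-1}\|(G_n-z)v\|$. If $|n|\le2K$, one can replace $\Gamma^{-1}$ by $C\ell^2$.
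\item If $n\in\Res$, then $\|v\|\lessapprox|\Phi(v)|+\Lambda^{-1}\|(G_n-z)v\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\|v\|\le|I|^2\|v''+zv\|$. This follows from Duhamel's formula if $z\ge0$, and from Poincar\'e's inequality if $z<0$. Since $n^2q^2\le Cn^2\ell^2$ on $I$, there is $c_0>0$ such that
\[
\|v\|\le C\ell^2\|(G_n-z)v\|\qquad\text{for }|n|\le c_0\ell^{-2}.
\]
Let $\lambda_j(\nu)$ be the $j$-th Dirichlet eigenvalue of $G_\nu$ on $I$, for real $\nu>0$, and define
\[
\Res=\{n,\ |n|>c_0\ell^{-2}\text{ and }|\lambda_j(|n|)-z|\le\Gamma\text{ for some }j\}.
\]
Then (ii) holds.

A normalized eigenfunction $\phi$ satisfies $1\le2\|x\phi\|\|\phi'\|$. Therefore
\[
\lambda_j(\nu)\ge c\nu,\qquad\lambda_j'(\nu)=2\nu\|q\phi\|^2\ge c\nu/\lambda_j(\nu).
\]
The first inequality gives the upper bound on $|n|$ and the sign of $z$. The second gives $\lambda_j'\ge c\Lambda^{-11\epsilon}$ whenever $\nu\ge c_0\ell^{-2}$ and $\lambda_j\le2\Lambda^{1+\epsilon}$. So each $j$ contributes at most $C\Lambda^{11\epsilon}\Gamma$ modes. Since $\lambda_j\ge(\pi j/|I|)^2$, only the indices $j\le C\Lambda^{6\epsilon}$ occur. This proves (i).

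For (iii), dilate $x$ by $(\kappa|n|)^{1/2}$ and take the Fourier transform, which preserves the harmonic oscillator. Lemma \ref{turning}, with $E=z/(\kappa|n|)\lessapprox1$, gives
\[
\|v\|\lessapprox|n|^{1/4}\ell^{1/2}|\Phi(v)|+|n|^{-1}\|(-\partial_x^2+\kappa^2n^2x^2-z)v\|.
\]
Here $|n|^{1/4}\ell^{1/2}\lessapprox1$ and $|n|^{-1}\lessapprox\Lambda^{-1}$. On $I$, we have $n^2|q^2-\kappa^2x^2|\le Cn^2\ell^3\lessapprox\Lambda^{1/2}$. Replacing the oscillator by $G_n$ thus creates an error $\lessapprox\Lambda^{-1/2}\|v\|$, which is absorbed.
\end{proof}

\subsection{A resolvent estimate created by the potential}

Let $\widetilde V=e^{-\rho|D|}Ve^{\rho|D|}$. Its matrix in the Fourier basis is
\begin{equation}\label{matrix}
\widetilde V_{mn}(x)=e^{\rho(|n|-|m|)}V_{m-n}(x),\qquad|\widetilde V_{mn}|\le C\langle m-n\rangle^{-p}.
\end{equation}
With $m$ ranging over $K<|m|\le2K$, we define
\[
\|v\|_\flat=\max_m\sum_n\langle n-m\rangle^{-p}\|v_n\|,\qquad\|v\|_\sharp=\|v\|_\flat+\Gamma\max_m\|v_m\|.
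\]
As $p>1$, we have $\langle\cdot\rangle^{-p}*\langle\cdot\rangle^{-p}\le C\langle\cdot\rangle^{-p}$. Hence $\|\widetilde Vv\|_\flat\le C\|v\|_\flat$. We also have $\|v\|_\sharp\le C\Gamma\|v\|$.

\begin{proposition}\label{resolvent}
If $\epsilon$ is small enough in terms of $\delta$, and $\Lambda$ is large, every smooth $v$ supported in $I\times\T$ satisfies
\[
\|v\|_\sharp\le\Lambda^{-2\epsilon}\|(G+\widetilde V-z)v\|_\sharp.
\]
\end{proposition}

\begin{proof}
Set $f=(G+\widetilde V-z)v$ and $S=\|f\|_\flat+\|v\|_\flat$, so that $\|(G-z)v\|_\flat\le CS$. Split $v=v^{\rm r}+v^{\rm nr}$, where $v^{\rm r}$ carries the modes in $\Res$. By Lemma \ref{modes},
\begin{gather}
\|v^{\rm nr}\|_\flat+\Gamma\max_m\|v_m\|\le C\Gamma^{-1}S,\label{nonres}\\
\|v^{\rm r}\|_\flat\lessapprox\sum_{n\in\Res}|\zeta_n|+\Lambda^{-1}S,\qquad\text{where }\zeta_n=|n|^{-p}\Phi(v_n).\label{res}
\end{gather}
We used that $\langle n-m\rangle$ and $|n|$ are comparable for $n\in\Res$.

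Suppose $\Res\ne\emptyset$, and let $K<m\le2K$. Since $v_m$ has compact support, $\Phi(v_m''+zv_m)=0$. As $m^2q^2\le1$ on $I$, the $m$-th component of the equation gives
\[
\Big|\sum_n\Phi(\widetilde V_{mn}v_n)\Big|\le C(\|f_m\|+\|v_m\|).
\]
We sort the terms of the sum.
\begin{itemize}
\item The modes $n\notin\Res$ contribute at most $C\|v^{\rm nr}\|_\flat$.
\item For negative $n\in\Res$, the bound in \eqref{matrix} improves by a factor $e^{-2\rho m}$. These modes contribute at most $Ce^{-2\rho K}S$.
\item For positive $n\in\Res$, H2 and $V_{-k}=\overline{V_k}$ give $\widetilde V_{mn}=n^{-p}(\overline{a_{n-m}}+O(K/n))$. The remainders contribute at most $CK\ell^2S$.
\end{itemize}
Together with \eqref{nonres}, this yields
\begin{equation}\label{channel}
\Big|\sum_{n\in\Res,\ n>0}\overline{a_{n-m}}\,\zeta_n\Big|\le C\big(\|f_m\|+\Gamma^{-1}S\big)\le C\Gamma^{-1}\big(\|f\|_\sharp+\|v\|_\flat\big).
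\end{equation}

The positive resonant modes lie in $[4K,K^5]$. Consider their Gram matrix $K^{-1}\sum_m a_{n-m}\overline{a_{n'-m}}$. Its diagonal is a positive constant. By \eqref{decor}, the moduli of the off-diagonal entries in each row add up to at most $CK^{-\delta}\#\Res\lessapprox\Lambda^{-\delta/8}$. The matrix is therefore uniformly positive definite.

Averaging the square of \eqref{channel} over $m$, we bound the $\ell^2$-norm of $(\zeta_n)_{n>0}$ by a constant times the right-hand side of \eqref{channel}. The negative modes are treated in the same way, using $-2K\le m<-K$. By the Cauchy--Schwarz inequality and $\#\Res\lessapprox\Gamma$,
\[
\sum_{n\in\Res}|\zeta_n|\lessapprox\Gamma^{-1/2}\big(\|f\|_\sharp+\|v\|_\flat\big).
\]
With \eqref{nonres} and \eqref{res}, we get $\|v\|_\sharp\lessapprox\Lambda^{-\delta/16}(\|f\|_\sharp+\|v\|_\flat)$, whether or not $\Res$ is empty. The proposition follows for $\epsilon$ small.
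\end{proof}

\section{The Grushin equation in the tubular neighborhood}\label{tube}

\subsection{Agmon estimates}

\begin{lemma}\label{agmon}
Assume H0 and H1, and let $b$ be a weight.
\begin{enumerate}[label=(\roman*)]
\item There is $\vartheta>0$ such that $\|e^{-tA}u_0\|_b\le e^{C|t|}\|u_0\|_b$ for $|\arg t|\le\vartheta$.
\item If $T>b(0)/\kappa$, then $\|e^{-TA}u_0\|\le C_T\|u_0\|_b$.
\item If $b(0)=\rho$, then for all solutions, all $t>0$ and all $\tau\in(0,1]$,
\[
\|\chi u(t+\tau)\|_b\le e^{C/\tau}\Big([u(t)]+\sup_{[t,t+\tau]}\|[A,\chi]u\|\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By H1 and Young's inequality, $e^{-r|D|}V(x,\cdot)e^{r|D|}$ is bounded on $L^2(\T)$, uniformly in $x$ and $r\in[0,\rho]$. So the potential only contributes $O(\|w\|^2)$ to the energy identities below.

The quadratic form of $-e^{-b|D|}\Delta e^{b|D|}$ is the sum of a nonnegative integral over $\M\setminus\U$ and of the terms
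\[
\big\langle w_n'+|n|b'w_n,\ w_n'-|n|b'w_n\big\rangle+n^2\|qw_n\|^2.
\]
The real part of such a term is
\[
Q_n(w_n)=\int_{-L}^L|w_n'|^2+n^2(q^2-b'^2)|w_n|^2\,dx.
\]
Since $q^2-b'^2\ge cq^2$, its imaginary part is at most $CQ_n(w_n)$ in modulus. Differentiating $\|u\|_b^2$ along rays of small argument gives (i).

Let $0\le\kappa'<\kappa$. Choose a smooth $h$, supported in a neighborhood of $0$ on which $b$ is constant, with $h'(0)=\kappa'$ and $\sup|h/q|<1$. Then $q^2-b'^2-h^2\ge cq^2$ and $\kappa'-h'\le C|q|$. Expanding $\|w_n'+|n|hw_n\|^2\ge0$, we find
\begin{equation}\label{ground}
Q_n(w_n)\ge\int\big(|n|h'+cn^2q^2\big)|w_n|^2\ge(\kappa'|n|-C)\|w_n\|^2.
\end{equation}
Now let $w=e^{-(1-t/T)b|D|}u$. Its energy identity gives
\[
\frac12\frac{d}{dt}\|w\|^2\le\sum_n\Big(\frac{b(0)}{T}|n|\|w_n\|^2-Q_n(w_n)\Big)+C\|w\|^2.
\]
With $\kappa'=b(0)/T$ in \eqref{ground}, this proves (ii).

For (iii), apply the same computation to $\chi u$, which solves $(\partial_t+A)\chi u=[A,\chi]u$. Use the exponent that moves linearly from $\rho$ to $b$ during $[t,t+\tau]$. Its time derivative produces the multiplier $\tau^{-1}(\rho-b)|n|$. Since $\rho-b\le C|q|$, this is at most $n^2(q^2-b'^2)+C\tau^{-2}$. Gronwall's lemma concludes.
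\end{proof}

\subsection{A Carleman estimate up to distance $\ell$}

We work on the side $x>0$, the other side being identical. We use $r=d(x)$ as a coordinate, and set
\[
\sigma=\Lambda^{1-2\epsilon},\qquad\phi(r)=\sigma r^{1+\epsilon},\qquad\|w\|_\phi^2=\int e^{2\phi}|w|^2r^{-2}\,dr\,dy.
\]

\begin{lemma}\label{carleman}
For $\Lambda$ large and $w\in C_c^\infty((\ell/4,L)\times\T)$, we have $\Lambda^{1+\epsilon/2}\|w\|_\phi\le C\|Gw\|_\phi$.
\end{lemma}

\begin{proof}
On the support of $w$, we have $r\ge c\Lambda^{-1+10\epsilon}$. Hence
\begin{equation}\label{sizes}
\sigma r^{1+\epsilon}\ge c\Lambda^{7\epsilon},\qquad\sigma^3r^{1+3\epsilon}\ge c\Lambda^{2+\epsilon}.
\end{equation}
In $L^2(dr\,dy)$, the operator $e^\phi(\partial_r^2+\partial_y^2)e^{-\phi}$ has symmetric part $\partial_r^2+\partial_y^2+\phi'^2$ and antisymmetric part $-2\phi'\partial_r-\phi''$. Keeping only their commutator, we obtain for $v=e^\phi w$
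\[
\int e^{2\phi}|w_{rr}+w_{yy}|^2\ge\int4\phi''|v_r|^2+(4\phi'^2\phi''-\phi'''')|v|^2.
\]
The term $\phi''''$ is negligible by \eqref{sizes}. The right-hand side is thus at least
\[
c\int e^{2\phi}\big(\sigma r^{\epsilon-1}|w_r|^2+\sigma^3r^{3\epsilon-1}|w|^2\big)\ge c\Lambda^{7\epsilon}\|w_r\|_\phi^2+c\Lambda^{2+\epsilon}\|w\|_\phi^2.
\]
Finally, $-G=q^2(\partial_r^2+\partial_y^2)+q'(x)\partial_r$ and $q^2\ge cr$. So the left-hand side is at most $C\|Gw\|_\phi^2+C\|w_r\|_\phi^2$, and the last term is absorbed.
\end{proof}

\subsection{Proof of Proposition \ref{local}}

If the statement fails, there are a sequence $\Lambda\to\infty$, times $t_0$ and solutions $u$ with
\begin{equation}\label{contra}
[u(t_0)]=1,\qquad\sup_{B(t_0,4\tau)}[u]\le e^P,\qquad\sup_{B(t_0,4\tau)}\|u\|_\F\le e^{-P}.
\end{equation}
We call a quantity \emph{negligible} if it is $O(\Lambda^{-N})$ for every $N$. Interior elliptic regularity gives
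\begin{equation}\label{comm}
\|[A,\chi]v\|\le C(\|v\|_\F+\|Av\|_\F).
\end{equation}

\medskip\noindent\underline{Step 1: Bernstein inequalities.}
The function $e^{-\rho|D|}\chi u(t_0+is)$ solves $i\partial_sw=(G+\widetilde V)w$ up to a source term. By \eqref{contra}, \eqref{comm} and Cauchy's inequality, this source is $O(\tau^{-1}e^{-P})$ for $|s|\le3\tau$. As $G$ is symmetric and $\widetilde V$ is bounded, $[u(t_0+is)]\le2$ for $|s|\le3\tau$.

The function $\log[u(t)]$ is subharmonic. Cut $B(t_0,3\tau)$ along its vertical diameter. In each half, the harmonic measure of the circular arc at a point $t\in B(t_0,2\tau)$ is at most $C|\operatorname{Re}t-t_0|/\tau$. Since $P/\tau=\Lambda$,
\[
[u(t)]\le2e^{C\Lambda|\operatorname{Re}t-t_0|}\qquad\text{on }B(t_0,2\tau).
\]
We apply Cauchy's inequalities on discs of radius $k/\Lambda\le\tau$. For a suitable constant $C_1$, the functions $u^k=(C_1\Lambda)^{-k}A^ku(t_0+is)$ satisfy
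\begin{equation}\label{bernstein}
[u^k]\le2^{1-k},\qquad\|u^k\|_\F\le2^{-k}e^{-P},\qquad0\le k\le P,\quad|s|\le\tau.
\end{equation}

\medskip\noindent\underline{Step 2: confinement.}
Let $w^k=e^{-\rho|D|}\chi u^k$. For $k<\lfloor P\rfloor$, \eqref{comm} and \eqref{bernstein} give
\begin{equation}\label{chain}
Gw^k=C_1\Lambda w^{k+1}-\widetilde Vw^k+O_{L^2}(\Lambda2^{-k}e^{-P}),\qquad\|\partial_xw^k\|^2\le\langle Gw^k,w^k\rangle\le C\Lambda4^{-k}.
\end{equation}
Let $\chi_1(x)$ be a cutoff at scale $\ell$, supported in $x>\ell/4$ and equal to one for $x\ge\ell/2$. We apply Lemma \ref{carleman} to $\chi_1w^k$ and sum over $k<\lfloor P\rfloor$.

The terms involving $\widetilde V$ are absorbed, since $\widetilde V$ acts pointwise in $x$. So are the terms $\Lambda\chi_1w^{k+1}$, except the last one, which is bounded by \eqref{bernstein}. The commutators $[G,\chi_1]w^k$ are supported in $x\le\ell/2$ and are bounded by \eqref{chain}. We obtain
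\[
\|\chi_1w^0\|_\phi\le\Lambda^C\big(e^{\phi(d(\ell/2))}+e^{C\sigma}2^{-P}\big).
\]
For $x\ge\ell$, we have $\phi\ge\phi(d(\ell/2))+c\Lambda^{7\epsilon}$. Moreover, $\sigma=o(P)$. Arguing in the same way for $x<0$, we conclude that $w^0$ is negligible in $L^2(\{|x|\ge\ell\})$, uniformly for $|s|\le\tau$. Since $\|Gw^0\|\le C\Lambda$, Caccioppoli's inequality shows that $\partial_xw^0$ is negligible in $L^2(\{|x|\ge2\ell\})$.

Let $\chi_2$ be a cutoff at scale $\ell$, supported in $I$ and equal to one for $|x|\le2\ell$. The function $w(s)=\chi_2w^0(s)$ is supported in $I\times\T$. For $|s|\le\tau$ and each fixed $k$,
\begin{equation}\label{trapped}
\|(i\partial_s-G-\widetilde V)w\|\text{ is negligible},\qquad\|\partial_s^kw\|\le C_k\Lambda^k.
\end{equation}
Moreover $\|w(0)\|\to1$, and $\sum_n|n|\|w_n(0)\|^2\le C\Lambda$ by \eqref{ground} and \eqref{chain}. At least half of the mass of $w(0)$ is thus carried by the modes $|n|\le C\Lambda$, so that
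\begin{equation}\label{lowerflat}
\|w(0)\|_\sharp\ge c\Lambda^{-p}.
\end{equation}

\medskip\noindent\underline{Step 3: localization in energy.}
Fix $\theta\in C_c^\infty(-1,1)$ with $\theta(0)=1$, and set
\[
v^j(z)=\int\theta^{(j)}(s/\tau)e^{isz}w(s)\,ds.
\]
By \eqref{trapped} and an integration by parts, $(G+\widetilde V-z)v^j=-i\tau^{-1}v^{j+1}$ up to a negligible term. For $|z|\le\Lambda^{1+\epsilon}$, Proposition \ref{resolvent} gives
\[
\|v^j(z)\|_\sharp\le\Lambda^{-\epsilon}\|v^{j+1}(z)\|_\sharp+\text{negligible}.
\]
Since $\|v^j\|_\sharp\le C_j\Gamma$ for every $j$, iteration shows that $\|v^0(z)\|_\sharp$ is negligible, uniformly in this range.

For the other values of $z$, \eqref{trapped} gives $\|v^0(z)\|\le C_k(\Lambda/|z|)^k$ for every $k$. It follows that $w(0)=(2\pi)^{-1}\int v^0(z)\,dz$ is negligible in $\|\cdot\|_\sharp$. This contradicts \eqref{lowerflat}. \qed

\section{Reduction to a local problem and proof of Theorem \ref{main}}\label{reduction}

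\subsection{Reduction process}

Let $\omega$ meet every component of $\M\setminus\C_\rho$. Choose $\rho<r_1<r_2<R$, with $r_1$ so close to $\rho$ that $\omega$ meets every component of $\E=\M\setminus\C_{r_1}$. We may assume $\omega\subset\E$.

We take $\F=\overline{\M\setminus\C_{r_2}}$, a cutoff $\chi$ equal to one near $\C_{r_2}$, and a weight $b$ with $b(0)=\rho$ and support in $\{d<r_1\}$. Then
\begin{equation}\label{compare}
\max\big([v],\|v\|_\E\big)\le\|v\|_b\le\|\chi v\|_b+\|v\|_\F.
\end{equation}

The operator $A$ is elliptic on $\overline\E$, where we use the classical Carleman estimate \cite{FI,LR,LRL} in the following form. Let $\psi\in C^\infty(\overline\E)$ have all its critical points in $\omega$. Assume that on $\partial\E$ it is locally constant, with negative outer normal derivative. If $\varphi=e^{\lambda\psi}$ with $\lambda$ large, then
\begin{equation}\label{ellcarl}
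s^{3/2}\|e^{s\varphi}w\|_\E\le C\|e^{s\varphi}Aw\|_\E+Cs^{3/2}\|e^{s\varphi}w\|_\omega
\end{equation}
for all large $s$ and all smooth $w$ vanishing on $\partial\E$. Here $\partial\E$ includes $\partial\M$. We choose $\psi$ zero on $\partial\C_{r_1}$ and positive elsewhere. Such a function is obtained by moving the critical points of a Morse function into $\omega$, as in \cite{FI}.

\begin{lemma}\label{exterior}
For $\Lambda$ large, every solution and every $t_0>7\tau$ satisfy
\[
\sup_{B(t_0,4\tau)}\|u\|_\F\le e^{CP}\|u\|_{L^2((t_0-\tau,t_0+\tau)\times\omega)}+e^{-2P}\sup_{B(t_0,7\tau)}\|u\|_\E.
\]
\end{lemma}

\begin{proof}
Denote by $O$ the $L^2$-norm and by $N$ the supremum on the right-hand side. The holomorphic function $t\mapsto\int_{t_0}^tu|_\omega$ is bounded in $L^2(\omega)$ by $O$ on $[t_0-\tau,t_0+\tau]$, and by $N$ on $B(t_0,7\tau)$. The two-constants theorem and Cauchy's inequality give, for an absolute $\alpha\in(0,1)$,
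\begin{equation}\label{twoconst}
O':=\sup_{B(t_0,5\tau)}\|u\|_\omega\le\tau^{-1}\big(O+O^\alpha N^{1-\alpha}\big).
\end{equation}

Let $\chi_3$ vanish near $\C_{r_1}$ and be equal to one on $\F$. By the choice of $\psi$, we can arrange that $\varphi\le\min_\F\varphi-c_1$ on $\operatorname{supp}d\chi_3$, for some $c_1\in(0,1)$. Set
\[
s=3P/c_1,\qquad k_1=\lceil(1+\max\varphi)s\rceil,\qquad\Lambda_1=ek_1/\tau.
\]
For $t\in B(t_0,4\tau)$ and $k\le k_1$, let $u^k=\Lambda_1^{-k}A^ku(t)$. Cauchy's inequalities give $\|u^k\|_\E\le e^{-k}N$ and $\|u^k\|_\omega\le e^{-k}O'$. For $k<k_1$,
\[
A\chi_3u^k=\Lambda_1\chi_3u^{k+1}+[A,\chi_3]u^k,\qquad\|[A,\chi_3]u^k\|\le C\Lambda_1e^{-k}N.
\]
Apply \eqref{ellcarl} to $\chi_3u^k$ and sum over $k<k_1$. Since $\Lambda_1=o(s^{3/2})$, the terms $\Lambda_1\chi_3u^{k+1}$ are absorbed, except the last one, for which $\|e^{s\varphi}u^{k_1}\|_\E\le e^{-s}N$. Hence
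\[
\|u(t)\|_\F\le Ce^{Cs}O'+Ce^{-3P}N.
\]
We conclude by \eqref{twoconst} and Young's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{weighted}]
Set $N(t)=\|u(t)\|_b$ and $O=\|u\|_{L^2((0,T)\times\omega)}$. Fix $C_2$ so large that the disc $B(C_2,7)$ lies in the sector of Lemma \ref{agmon}(i). Let $C_2\tau<t_0\le T-\tau$. By that lemma and \eqref{compare}, both $[u]$ and $\|u\|_\E$ are at most $CN(t_0-C_2\tau)$ on $B(t_0,7\tau)$. Lemma \ref{exterior} and Proposition \ref{local} then give
\[
[u(t_0)]+\sup_{B(t_0,4\tau)}\|u\|_\F\le e^{CP}O+Ce^{-P}N(t_0-C_2\tau).
\]
By Lemma \ref{agmon}(iii), \eqref{comm}, \eqref{compare} and Cauchy's inequality, $N(t_0+\tau)$ is at most $e^{C/\tau}$ times the left-hand side. Since $1/\tau=o(P)$, we obtain for all small $\tau$
\begin{equation}\label{recursion}
N(t_0+\tau)\le e^{CP}O+e^{-P/2}N(t_0-C_2\tau),\qquad P=\tau^{1-1/\epsilon}.
\end{equation}

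Take $\tau_j=j^{-2}$, $P_j=j^{2/\epsilon-2}$ and $T_j=(C_2+1)\sum_{i\ge j}\tau_i$. For $j\ge j_0$ large, we have $T_j<T$, and \eqref{recursion} reads
\[
N(T_j)\le e^{CP_j}O+e^{-P_j/2}N(T_{j+1}).
\]
The sequence $N(T_j)$ is bounded by $C\|u_0\|$. Iterating,
\[
N(T_{j_0})\le O\sum_{j\ge j_0}\exp\Big(CP_j-\frac12\sum_{j_0\le i<j}P_i\Big).
\]
The series converges, because the inner sum is at least $cjP_j$ for large $j$. Finally, $N(T)\le CN(T_{j_0})$ by Lemma \ref{agmon}(i).
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\noindent\underline{The lower bound in (i).}
Let $0<r'<r$, and let $b$ be a weight with $b(0)=r'$ and support in $\{d<r\}$. Let $u_0$ be the $L^2$-normalization of $\chi_4(x)e^{iny-\kappa nx^2/2}$, where $\chi_4$ is equal to one near $0$ and is supported where $b=r'$. Then $\langle Au_0,u_0\rangle=\kappa n+o(n)$ as $n\to+\infty$. Jensen's inequality for the spectral measure gives $\|u(T)\|\ge e^{-(\kappa+o(1))nT}$.

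On the other hand, Lemma \ref{agmon}(i) gives $\|u(t)\|_\omega\le\|u(t)\|_b\le C_Te^{-r'n}$ for $t\le T$. Thus \eqref{obs} implies $\kappa T\ge r'$. We let $r'\to r$.

\medskip\noindent\underline{Proof of (ii).}
By Theorem \ref{weighted} and Lemma \ref{agmon}(ii), inequality \eqref{obs} holds in time $T_1+T_2$, for any $T_1>0$ and $T_2>\rho/\kappa$. The equality follows from the lower bound with $r=\rho$.

\medskip\noindent\underline{The upper bound in (i).}
Let $\omega=\M\setminus\C_r$ and $r<r'<\rho$. Let $b$ be a weight with $b(0)=r'$, so that $b\ge r'-d$. Choose $a>0$ with $r<d(a)<r'$, and take $\nu>0$ so small that
\[
h(x):=\int_x^a(q+\nu)\le r'-d(x)\qquad\text{on }[0,a].
\]
We impose the analogous condition on the side $x<0$. Set $O=\|u\|_{L^2((0,\nu)\times\omega)}$.

Fix a nonzero $\theta\in C_c^\infty(0,\nu)$ with $\theta\ge0$ and $|\theta^{(k)}|\le C^{k+1}(k!)^{3/2}$. Define
\[
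v=\int\theta(t)u(t)\,dt,\qquad F(s)=\sum_{k\ge0}\frac{(-s^2)^k}{(2k)!}A^kv.
\]
Since $A^kv=\int\theta^{(k)}u\,dt$, the series converges in the domain of every power of $A$, and $\partial_s^2F+AF=0$. For bounded $s$, each derivative $\partial_s^jF$ is bounded in $L^2(\omega)$ by $C_jO$. By interior elliptic regularity, $F$ and its first derivatives are bounded by $CO$ on $\{x=a\}$.

For $0\le x\le a$, let $m_n=\langle n\rangle(q+\nu)$ and
\[
Y_n(x)=\int_{|s|\le1+x}|\partial_xF_n|^2+|\partial_sF_n|^2+m_n^2|F_n|^2\,ds.
\]
We differentiate in $x$, using $\partial_x^2F_n=\partial_s^2F_n+n^2q^2F_n+(VF)_n$. The boundary terms are nonnegative, because the interval expands at unit speed. As $n^2q^2\le m_n^2$ and $|m_n'|\le C_\nu m_n$,
\[
Y_n'\ge-(2m_n+C_\nu)Y_n-\int_{|s|\le1+x}|(VF)_n|^2\,ds.
\]
Since $0\le h\le\rho$, H1 shows that $Y=\sum_ne^{-2h\langle n\rangle}Y_n$ satisfies $Y'\ge-C_\nu Y$. Hence $Y(x)\le CY(a)\le CO^2$. We take the trace at $s=0$, argue in the same way for $x<0$, and use $h\le b$. This gives $\|v\|_b\le CO$.

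By Lemma \ref{agmon}(ii), $\|e^{-TA}v\|\le CO$ for every $T>r'/\kappa$. On the spectrum of $A$, we have $\int\theta(t)e^{-t\lambda}dt\ge ce^{-\nu\lambda}$. Therefore $\|u(T+\nu)\|\le CO$. Letting $\nu\to0$ and $r'\to r$, we get $T(\omega)\le r/\kappa$. \qed

\section{Applications, comments, and open problems}\label{comments}

\noindent\textbf{Potentials satisfying H2.} A power series with random signs almost surely has its circle of convergence as a natural boundary \cite{Ka}. Condition \eqref{decor} plays the role of a quantitative form of this property.

\begin{lemma}\label{examples}
The sequence $a_k=e^{i\alpha_k}$ satisfies \eqref{decor} almost surely if the $\alpha_k$ are independent and uniform on $\{0,\pi\}$, or on $\T$. It also satisfies \eqref{decor} if $\alpha_k=k^{21/2}$.
\end{lemma}

\begin{proof}
In the random case, list the terms of \eqref{decor} by decreasing $m$. Each involves a new variable $a_{n'-m}$, so they are independent, centered and of modulus one. By Hoeffding's inequality, the sum exceeds $K^{2/3}$ in modulus with probability at most $4\exp(-K^{1/3}/4)$. There are at most $K^{10}$ pairs $(n,n')$. The Borel--Cantelli lemma gives \eqref{decor} with $\delta=1/3$.

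In the explicit case, we use the following consequence of Heath-Brown's derivative test \cite[Theorem 1]{HB}. Let $j\ge7$, and let $f$ be real and smooth on $[K,2K]$. If $|f^{(j)}|$ is comparable to a number $\lambda\in[K^{-6},K^{-1}]$, then $\sum_m e^{if(m)}=O(K^{1-\delta_j})$ for some $\delta_j>0$.

For $f(m)=(n'-m)^{21/2}-(n-m)^{21/2}$, the derivative $|f^{(j)}|$ is comparable to $\lambda_j=\int_n^{n'}t^{19/2-j}dt$. We have $1\le\lambda_9\le K^{15/2}$ and $K^{-5}\lambda_j\le\lambda_{j+1}\le K^{-1}\lambda_j$. So the first $j\ge9$ with $\lambda_j\le K^{-1}$ satisfies $10\le j\le18$ and $\lambda_j\ge K^{-6}$.
\end{proof}

The exceptional set of signs depends neither on $\M$, nor on $\rho$, $p$, $\eta$ or $\omega$.

\begin{proof}[Proof of Corollary \ref{cor}]
Part (i) is Theorem \ref{main}(ii), with $\kappa=1$ and $\sqrt{2\rho}<L<1$.

For (ii), choose $L<\pi$ with $d(L)>\rho$, and take $V=W$ as in \eqref{W}, satisfying H2. Here $\kappa=1$ and $\{d>\rho\}$ is connected, so Theorem \ref{main}(ii) gives the conclusion for $A=-\Delta+W$.

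Let $E_0$ be the lowest eigenvalue of $A$, and $h\ge0$ an associated eigenfunction of mean one. It is positive by the strong maximum principle \cite{Bo}. It is real-analytic by the theorem of Tr\`eves and Tartakoff \cite{Tr,Ta}. Indeed, $A-E_0$ has analytic coefficients, its principal symbol vanishes exactly to order two on a symplectic manifold, and it is hypoelliptic with loss of one derivative.

The operator $-h^{-1}(A-E_0)h$ is the sub-Laplacian of the measure $h^2dx\,dy$. Neither this conjugation nor the shift by $E_0$ changes $T(\omega)$. Finally, $\Delta h=(W-E_0)h$ and $|E_0|\le\|W\|_\infty$. The subelliptic estimates of \cite{H} then show that $h\to1$ in $C^\infty$ as $\eta\to0$.
\end{proof}

\noindent\textbf{Normal geodesics.} On the torus of Corollary \ref{cor}(ii), the geodesics normal to $\mathcal{Z}$ are the circles $\{y=\text{const}\}$. A small disc misses most of them, and still controls in finite time. The expectation of \cite[Section 6]{V1} is therefore false for general measures, even analytic ones. Our measures depend on $y$ near $\mathcal{Z}$, so we do not decide it under the separation hypothesis of \cite{V1}.

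\medskip\noindent\textbf{Dependence on the measure.} On the same torus, fix a control zone at Agmon distance $r_0>0$ from $\mathcal{Z}$. As the analytic measure varies in any $C^\infty$-neighborhood of $dx\,dy$, the minimal time takes every value in $(0,r_0)$. No formula involving only the metric and $\omega$ can thus hold for all analytic measures. In particular, the thinness assumption in \cite[Theorem A]{BHT} cannot be removed. A dependence on the measure was conjectured in \cite{V2}, on the basis of equations with singular potentials.

\medskip\noindent\textbf{Analytic initial states.} By duality, Theorem \ref{weighted} has the following consequence under its assumptions. Every $f_0\in L^2(\M)$ with $e^{\rho|D|}f_0\in L^2(\U)$ can be steered to zero from $\omega$ in arbitrarily small time.

\medskip\noindent\textbf{What remains open.} Our upper bound $\rho/\kappa$ does not cover a zone contained in $\C_\rho$, nor a zone on only one side of a separating circle. We also use the warped form of the metric in $\U$. It would be natural to extend Theorem \ref{main} to the metrics of \cite{BHT}. Finally, H2 excludes potentials such as $1/(\cosh\rho-\cos y)$, whose complex singularities are isolated. We do not know the minimal time from small discs in that case.

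\end{document}
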